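# BOUNDING THE READOUT DIMENSION OF GENERIC QUANTUM CIRCUITS VIA LIGHT-CONE CUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dimension of a linear projected quantum kernel is limited by the rank of the channel that carries data to the readout. Recent work bounds this rank by crossing counts, Schmidt ranks, and causal separators. We study how far ceilings that depend only on the placement of gates can be lowered. For a layout of two-qubit gates, let $c\ge1$ be the minimum undirected cut between data and readout inside the light cone of the readout. For almost every choice of noisy gates, meaning arbitrary two-qubit channels, we prove that the rank lies between $3^c+1$ and $4^c$. The upper value is attained for every $c$ and the lower value for every odd $c$. It is NP-hard to distinguish generic rank at most $(3+\varepsilon)^c$ from generic rank at least $(4-\varepsilon)^c$. The cut therefore approximates the logarithm of the generic rank within a factor $\log_34$, and no polynomial-time method achieves a smaller constant unless P = NP. The same statements hold for noiseless gates in every local dimension $d\ge3$, with $d^2-1$ and $d^2$ in place of 3 and 4. Noiseless qubit gates are an exception: their generic rank always exceeds $2^c$, but it can be $O(17^{c/3})$.

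## 1 INTRODUCTION

A projected quantum kernel compares inputs through the reduced states they produce on a readout register (Huang et al., 2021). Anonymous (2027) shows that the dimension of the linear kernel equals the rank of a transfer channel on the span of the encoded states. That work bounds the rank by the squared operator Schmidt rank of the circuit, by the number of gates crossing from encoder to readout, and by $4^q$ for a $q$-qubit causal separator. It also finds that such counts need not be exact: $b$ controlled crossings give at most $(4^b+2)/3$ dimensions, although the Schmidt bound allows $4^b$. It gives no lower bound for general circuits, and it leaves the effect of gate-level noise open.

In a network of unconstrained tensors with equal bond dimensions, the best cut bound is exact (Cui et al., 2016). Gates preserve the trace, however, and the factor of about three above shows that this constraint costs rank. In a large circuit such losses could accumulate. This raises the following question:

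*How far below the best cut bound can the readout dimension of a generic circuit fall, and can any efficiently computable ceiling do better?*

We answer it in terms of the *light-cone cut* $c$. Delete all gates that cannot influence the readout, forget the direction of time, and count the fewest wires whose removal separates the data from the readout. Let $d$ be the local dimension and put $N=d^2$. The ceiling $N^c$ is the standard cut bound. Theorem 1 proves the floor $(N-1)^c+1$ for every layout with $c\ge1$ and almost every choice of gates, provided that the gates are arbitrary channels or that $d\ge3$. Theorem 2 attains this floor exactly for every odd $c$.

Noiseless qubit gates behave differently. Theorem 1 gives them the floor $2^c+1$, and Theorem 3 constructs layouts on which no choice of unitaries exceeds $O(17^{c/3})$. Since $17^{1/3}<2.58$, arbitrarily weak noise can raise the dimension of these circuits by a factor exponential in $c$.

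We then ask whether the position of a given layout between the two bounds can be computed. Theorem 4 shows that distinguishing $(N-1+\varepsilon)^c$ from $(N-\varepsilon)^c$ is NP-hard. In summary, outside the noiseless qubit case, $N^c$ is at most the generic dimension raised to the power $\log N/\log(N-1)$, and no polynomial-time ceiling has a smaller exponent unless P = NP.

## 2 PRELIMINARIES

**Layouts and transfer maps.** A *layout* $\Lambda$ consists of finitely many qudit lines and a sequence of gate positions, each on two lines. Some lines are *data* lines, and the others are *blank* and start in $|0\rangle$. Some lines are *read out*, and the others are discarded. A choice of gates defines the transfer channel $\mathcal N$ from the data lines to the readout lines. If the encoded states span the operator space of the data lines, then $\operatorname{rank}\mathcal N$ is the reachable dimension of Anonymous (2027, Theorem 1).

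Let $D_{\rm u}(\Lambda)$ be the largest rank over unitary gates, and let $D_{\rm ch}(\Lambda)\ge D_{\rm u}(\Lambda)$ be the largest rank over arbitrary two-qudit channels. Almost every choice of gates attains the relevant maximum (Lemma 1). A line may be both a data line and a readout line. Swapping its data in from a new line makes the two registers disjoint and changes none of our quantities.

**The light-cone cut.** A *wire* is a segment of a line between consecutive gates or line ends. A wire or gate is *live* if a forward path leads from it to the end of a readout line, and *dead* otherwise. The graph $\Gamma$ has the live gates and two terminals $s,t$ as its vertices. Its edges are the live wires other than the initial wires of blank lines. Data lines begin at $s$, and readout lines end at $t$. We write $c$ for the minimum size of an undirected $s$–$t$ edge cut in $\Gamma$. It is computable in polynomial time, and by Menger's theorem it equals the largest number of edge-disjoint $s$–$t$ paths.

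**Related work.** The closest result is that of Cui et al. (2016, Theorem 3.8), who attain the cut bound for unconstrained tensors by copying an index along each of a family of disjoint paths. We borrow this idea, but their tensors are not channels. Gaps between rank and cut are known for unequal bond dimensions and for repeated tensors (Cui et al., 2016; Gesmundo et al., 2018), and Hastings (2017) proves asymptotic equality in the latter setting. Minimum cuts also describe Schmidt ranks in random circuits when nothing is discarded (Nahum et al., 2017).

For a transfer channel, routing by SWAP gates gives the floor $N^f$, where $f$ counts disjoint paths that run forward in time. The layouts of Theorem 2 have $f=1$ and unbounded $c$. We use backward path segments as in postselected teleportation (Bennett et al., 1993), and each reversal must be reported to the readout. This parallels the rule that an observed descendant opens a collider in a Bayesian network (Pearl, 1988). Rank criteria for graphical models appear in Sullivant et al. (2010) and Chen et al. (2024). Our upper bounds exploit the causality constraints of quantum combs (Chiribella et al., 2009), which also underlie the $(4^b+2)/3$ bound.

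## 3 LIGHT-CONE CUTS AND READOUT CAPACITY

We first bound the capacity of every layout, then construct extremal layouts, and finally consider computation. Proofs are in Appendices A to C.

### 3.1 Capacity Ceiling and Floor

**Theorem 1 (Light-cone cut law).** *Every layout with light-cone cut $c\ge1$ satisfies*

$$
\begin{aligned}
(N-1)^c+1&\le D_{\rm ch}\le N^c &&\text{for } d\ge2,\\
(N-1)^c+1&\le D_{\rm u}\le N^c &&\text{for } d\ge3,\\
2^c+1&\le D_{\rm u}\le 4^c &&\text{for } d=2.
\end{aligned}
$$

A causal separator consisting of $q$ wires is a cut of $\Gamma$, so $c\le q$. If $b$ gates cross from the encoder register to the readout register, cutting their encoder-side wires gives $c\le2b$. Thus $4^c$ is at least as strong as the separator ceiling and the crossing ceiling for general two-qubit gates. The floors limit every further improvement based on the layout alone. They do not apply to restricted gate types such as controlled crossings.

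The floors also give a statistical lower bound.

**Corollary 1 (Learning cost of a generic circuit).** *Let $D_0$ be the applicable floor in Theorem 1. For almost every choice of gates, there is a finitely supported distribution of pure data states with the following property. Over targets that are linear in the readout and bounded by $F$ on the support, every estimator using $m$ labels with $\mathcal N(0,\sigma^2)$ noise has worst-case expected excess risk at least $\frac3{128}\min\{F^2,\sigma^2D_0/(2m)\}$.*

No bound on the RKHS norm of the target is imposed here.

### 3.2 Extremal Layouts and Gate-Level Noise

Reading out $c$ data lines directly attains the ceiling. The floor is exact as well.

**Theorem 2 (Attainment of the floor).** *For every odd $c$ there is a layout with $6c$ gates and light-cone cut $c$ such that $D_{\rm ch}=(N-1)^c+1$ for all $d\ge2$. For $d\ge3$, $D_{\rm u}$ has the same value.*

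In this layout a single line crosses a minimum cut $c$ times. If it carries the identity operator at any one crossing, all dependence on the data is erased.

The next result shows that the base 3 fails for noiseless qubits.

**Theorem 3 (Noiseless qubits are exceptional).** *Let $d=2$. For every $L\ge0$ there is a layout with $c=3L+1$ and*

$$
D_{\rm u}\le4^{11}\cdot17^L,\qquad\text{whereas}\qquad D_{\rm ch}>3\cdot27^L.
$$

Channels attaining $D_{\rm ch}$ are dense. Every unitary circuit on this layout therefore has arbitrarily small noisy perturbations of the larger rank.

### 3.3 Computational Limits on Better Ceilings

**Theorem 4 (Hardness of the full gap).** *Fix $d\ge2$ and $0<\varepsilon<1/2$. Given a layout, it is NP-hard to distinguish*

$$
D_{\rm u}\ge(N-\varepsilon)^c\qquad\text{from}\qquad D_{\rm ch}\le(N-1+\varepsilon)^c.
$$

**Corollary 2 (Optimal efficient ceiling).** *Let $D=D_{\rm ch}$ with $d\ge2$, or $D=D_{\rm u}$ with $d\ge3$, and put $\alpha_d=\log N/\log(N-1)$. Then $D\le N^c\le D^{\alpha_d}$ for every layout. If a polynomial-time algorithm always returns a number between $D$ and $D^\alpha$ for some fixed $\alpha<\alpha_d$, then* P = NP.

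For qubits, $\alpha_2=\log_34\approx1.262$. The hardness statement also applies to noiseless qubit gates, for which Theorem 1 guarantees the exponent 2.

## 4 CONCLUSION

For noisy gates, and for noiseless gates with $d\ge3$, trace preservation costs at most one operator dimension per wire of the light-cone cut. The whole cost can occur, and deciding whether it nearly does is NP-hard. For noiseless qubit gates, we have only located the worst-case base between 2 and $17^{1/3}$. All of these results concern exact rank. They give no lower bound on the nonzero kernel eigenvalues, which govern what finitely many measurements can resolve.

## REFERENCES

Anonymous. Characterizing projected quantum kernel learning via data-to-readout interfaces. Under review at ICLR, 2027.

C. H. Bennett, G. Brassard, C. Crépeau, R. Jozsa, A. Peres, and W. K. Wootters. Teleporting an unknown quantum state via dual classical and Einstein–Podolsky–Rosen channels. *Physical Review Letters*, 70:1895, 1993.

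Z. Chen et al. Learning discrete latent variable structures with tensor rank conditions. arXiv:2406.07020, 2024.

G. Chiribella, G. M. D'Ariano, and P. Perinotti. Theoretical framework for quantum networks. *Physical Review A*, 80:022339, 2009.

S. X. Cui, M. H. Freedman, O. Sattath, R. Stong, and G. Minton. Quantum max-flow/min-cut. *Journal of Mathematical Physics*, 57:062206, 2016.

I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5):1129–1146, 2005.

F. Gesmundo, J. M. Landsberg, and M. Walter. Matrix product states and the quantum max-flow/min-cut conjectures. arXiv:1801.09106, 2018.

M. B. Hastings. The asymptotics of quantum max-flow min-cut. *Communications in Mathematical Physics*, 351:387–418, 2017.

H.-Y. Huang et al. Power of data in quantum machine learning. *Nature Communications*, 12:2631, 2021.

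B. Kraus and J. I. Cirac. Optimal creation of entanglement using a two-qubit gate. *Physical Review A*, 63:062309, 2001.

A. Nahum, J. Ruhman, S. Vijay, and J. Haah. Quantum entanglement growth under random unitary dynamics. *Physical Review X*, 7:031016, 2017.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38(3):1665–1685, 2010.

**Organization of the appendices.** Appendix A proves the general bounds, Appendix B constructs the extremal layouts, and Appendix C gives the reduction. Throughout, $E_{ab}=|a\rangle\langle b|$, and $W$ is the space of traceless $d\times d$ matrices. We put $\Delta(X)=\operatorname{Tr}(X)I/d$ and $\Pi=\mathrm{id}-\Delta$, the projection onto $W$.

## A CAPACITY CEILING AND FLOOR PROOFS

A channel followed by the trace on both outputs equals the trace on both inputs. We can therefore delete the dead gates and trace out the dead wires. This expresses $\mathcal N$ as a tensor network on $\Gamma$ with bond dimension $N$. The network remains defined when its gates are replaced by arbitrary linear maps.

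### A.1 Degenerate Gates

Let $\mathcal G$ be the set of two-qudit unitary conjugations or the set of two-qudit channels. Call a linear map *admissible* if it lies in the complex Zariski closure of $\{\lambda\Phi:\lambda\in\mathbb C,\ \Phi\in\mathcal G\}$.

**Lemma 1 (Genericity and degeneration).** *Fix a subspace $V$ of data operators, and let $\rho$ be the largest rank of $\mathcal N|_V$ over gates in $\mathcal G$.*

1. *Almost every choice of gates has rank $\rho$ on $V$, with respect to Haar measure on unitaries or Lebesgue measure on channels.*
2. *Every network of admissible maps has rank at most $\rho$ on $V$.*
3. *For channels, every linear $\Phi$ with $\operatorname{Tr}\circ\,\Phi=\lambda\operatorname{Tr}$ is admissible, including the case $\lambda=0$.*
4. *For unitaries, $M\mapsto\langle u|M|v\rangle\,|u'\rangle\langle v'|$ is admissible for all nonzero vectors with $u\perp v$ and $u'\perp v'$.*

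*Proof.* Each minor of $\mathcal N|_V$ is a polynomial that is homogeneous in each gate. Some minor of size $\rho$ is a nonzero real-analytic function of the gates. The parameter space is connected, so this minor vanishes only on a null set, which proves (1). Minors of size $\rho+1$ vanish on all choices from $\mathcal G$. Passing to multiples and closures one gate at a time proves (2).

Channels have nonempty interior in the real affine space of maps that preserve trace and Hermiticity. They are therefore Zariski dense in its complexification, the space of all trace-preserving linear maps. Scaling gives (3) for $\lambda\ne0$. For $\lambda=0$, take the limit of $\Phi+\tau\,\mathrm{id}$ as $\tau\to0$.

The unitary group is Zariski dense in the general linear group, so $M\mapsto GMG^{-1}$ is admissible for every invertible $G$. Normalize the four vectors, and let the unitary $U$ send $(u,v)$ to $(u',v')$. Let $G_\tau$ multiply $u$ by $\tau^{-1}$, multiply $v$ by $\tau$, and fix their orthogonal complement. As $\tau\to0$,

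$$
\tau^2\,UG_\tau MG_\tau^{-1}U^\dagger\longrightarrow\langle u|M|v\rangle\,|u'\rangle\langle v'|,
$$

which proves (4). □

### A.2 Routing with Flags

Fix $c$ edge-disjoint simple $s$–$t$ paths. A path visits a gate *straight* if it uses one input and one output. It visits as a *collider* if it uses both inputs, and as a *fork* if it uses both outputs. A live wire on no path is *free*.

We flag some free wires by processing the live gates in time order. Initial wires are unflagged. A gate is *active* if it is a collider or has a flagged input. At an active gate we proceed as follows.

- If the gate has a free output, flag one free output of our choice.
- Otherwise it has a live output on a path. Choose one such output, and call this output and its path *loaded*.

Set $\mu=2$ for qubit unitaries, and $\mu=N-1$ in all other cases.

**Lemma 2 (Flagged routing).** *If $c\ge1$ and $\ell$ paths are loaded, the largest rank of $\mathcal N$ over gates in $\mathcal G$ is at least $\max\{\mu^\ell N^{c-\ell},\ \mu^c+1\}$.*

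*Proof.* Give flagged wires the *value* $E_{01}$ and other free wires the value $E_{00}$. Feed $E_{00}$ into each data line that starts no path. We choose admissible gates with the following property. When the free inputs carry their values and the dead outputs are traced out, the gate is a nonzero multiple of a tensor product. Its factors are the values of the free outputs and one two-leg tensor for each visiting path. We regard each two-leg tensor as a matrix in the basis $\{E_{ab}\}$.

By induction in time, the network then equals a nonzero multiple of $M_1\otimes\cdots\otimes M_c$, tensored with the values of the free readout wires. Here $M_i$ is the product of the matrices along path $i$, transposed where the path runs backward in time. We will ensure that

$$
\begin{gathered}
\text{every } M_i \text{ is injective on a fixed } \mu\text{-dimensional space } W_0\subseteq W,\\
\text{and } M_i \text{ is invertible if path } i \text{ is not loaded.}
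\end{gathered}\tag{1}
$$

Write $\Omega=\sum_a|aa\rangle$.

*Channels.* Build each gate from the following pieces.

- Apply $X\mapsto X_{01}$ to flagged inputs and the trace to other free inputs.
- Use the identity for a straight visit, the functional $M\mapsto\langle\Omega|M|\Omega\rangle$ for a collider, and the preparation of $|\Omega\rangle\langle\Omega|$ for a fork.
- Prepare the assigned value on each free output and $E_{00}$ on each dead output.
- Finally, apply $\Pi$ to the loaded output, if there is one.

An active gate emits a flag or applies $\Pi$, so its output is always traceless. An inactive gate multiplies the trace by 1 or $d$. All gates are thus admissible by Lemma 1(3). Since $\Pi^\top=\Pi$, loaded paths have $M_i=\Pi$ and the others have $M_i=\mathrm{id}$. This gives (1) with $W_0=W$.

*Unitaries.* Put

$$
Q=\operatorname{diag}(1,\dots,1,1-d),\qquad \Omega_Q=\sum_aQ_{aa}|aa\rangle,\qquad R(X)=XQ.
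$$

Then $\Omega_Q\perp\Omega$, and $R$ is diagonal and invertible. The following cases cover every gate.

(a) *No visit.* The input is $|00\rangle\langle ab|$ with $a,b\in\{0,1\}$. If $ab=00$, use the identity. Otherwise use a permutation that fixes $|00\rangle$ and sends $|ab\rangle$ to $|10\rangle$ or $|01\rangle$, according to the flagged output.

(b) *Only straight visits, with no loaded output.* Use the identity or SWAP.

(c) *A fork and no collider.* The input is again $|00\rangle\langle ab|$. Use a unitary that sends $|00\rangle$ to a multiple of $\Omega$ and, if $ab\ne00$, sends $|ab\rangle$ to a multiple of $\Omega_Q$. The output is proportional to $|\Omega\rangle\langle\Omega|$ or $|\Omega\rangle\langle\Omega_Q|$. Their two-leg matrices are $\mathrm{id}$ and $R$.

(d) *A collider.* Use Lemma 1(4) with $(u,v)=(\Omega,\Omega_Q)$. The collider matrix is $R$, because
$$\langle\Omega|X\otimes Y|\Omega_Q\rangle=\sum_{a,b}Q_{bb}X_{ab}Y_{ab}.$$
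If the gate is also a fork, take $(u',v')=(\Omega,\Omega_Q)$, which gives the fork the matrix $R$. Otherwise take $u'=|00\rangle$, and take $v'=|10\rangle$ or $|01\rangle$ according to the flagged output.

(e) *One straight visit, a flagged input, and a dead output.* Let $h\in\mathbb R^d$ be nonzero with $\sum_kh_k=0$. Rotate the flagged qudit so that $E_{01}$ becomes a multiple of $\sum_k|k\rangle\langle h|$. Use it to control unitaries $V_k$ on the path qudit, and send it to the dead output. The path matrix is then proportional to $\phi(X)=\sum_kh_kV_kXV_k^\dagger$. Choose

$$
\phi(X)=\begin{cases}X-ZXZ,&d=2,\\ 2X-SXS^\dagger-TXT^\dagger,&d\ge3,\end{cases}
$$

where $S$ and $T$ are the shift and clock matrices.

Each $M_i$ is now a product of factors $R$, $\phi$, and $\phi^\top$. An unloaded path has only factors $R$, so its matrix is invertible. For $d=2$, all three factors act bijectively on $W_0=\operatorname{span}\{E_{01},E_{10}\}$, which gives (1).

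For $d\ge3$, the matrices $S^jT^k$ form an eigenbasis of $\phi$, with eigenvalues $2-\omega^j-\omega^{-k}$ for $\omega=e^{2\pi i/d}$. Hence $\phi$ has kernel $\mathbb CI$ and image $W$, and so does $\phi^\top$. For every $k\ge0$,

$$
\operatorname{Tr}Q^{-k}=d-1+(1-d)^{-k}\ne0,
$$

so $I\notin R^kW$. Thus $\phi R^k$ and $\phi^\top R^k$ map $W$ bijectively onto itself. Each $M_i$ is a composition of such maps followed by a power of $R$. This gives (1) with $W_0=W$.

*Conclusion.* By (1) and Lemma 1(2), some choice of gates in $\mathcal G$ has rank at least $\mu^\ell N^{c-\ell}$. Next let $V$ be the space of traceless data operators. It contains $W_0^{\otimes c}$, padded with $E_{00}$ on the other data lines. Some choice of gates in $\mathcal G$ therefore has rank at least $\mu^c$ on $V$. Its channel maps $V$ to traceless operators, so the image of any state supplies one more dimension. □

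*Proof of Theorem 1.* The network factors through the operator spaces of the $c$ wires of a minimum cut, so its rank is at most $N^c$. Lemma 2 gives the three floors. □

*Proof of Corollary 1.* Let $K$ be the largest power of two not exceeding $D_0$. Pure states span the data operator space. For almost every choice of gates, some $K$ pure states therefore have linearly independent readouts. Take the uniform distribution on them. Every real function on this support is linear in the readout. Proposition 10 of Anonymous (2027) states that regression on $K=2^b$ equiprobable points, with values in $[-F,F]$ and Gaussian noise, has minimax risk at least $\frac3{128}\min\{F^2,\sigma^2K/m\}$. Since $K\ge D_0/2$, the claim follows. □

## B EXTREMAL LAYOUT PROOFS

### B.1 Exact Attainment of the Floor

*Proof of Theorem 2.* Take data lines $a_1,\dots,a_c$, a blank line $w$, and blank lines $u_i,v_i,y_i,r_i$ for $i\le c$. First place a gate on each pair $(u_i,v_i)$ and each pair $(y_i,r_i)$. Then let $w$ interact, through one gate each, with the following lines in order:

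$$
a_1,u_1,\ a_2,u_2,\ \dots,\ a_c,u_c;\qquad v_1,y_1,\ \ y_2,v_2,\ \ v_3,y_3,\ \dots,\ v_c,y_c.
$$

In the second list, $v_i$ precedes $y_i$ for odd $i$ and follows it for even $i$. Read out $w,r_1,\dots,r_c$. There are $6c$ gates, and all are live.

Let $e_i$ be the wire of $w$ between its gates with $v_i$ and $y_i$. Put the gates that touch some $y_i$ on the side of $t$, and all other gates on the side of $s$. Because $c$ is odd, the last gate on $w$ is on the side of $t$. The crossing wires are therefore exactly $e_1,\dots,e_c$.

For each $i$, there is a path that follows $a_i$, one wire of $w$, then $u_i$ backward, $v_i$, $e_i$, $y_i$ backward, and $r_i$. These $c$ paths are edge-disjoint, so the light-cone cut is $c$.

Fix any channels at the gates. For $J\subseteq[c]$, obtain $\mathcal N_J$ by inserting $\Delta$ on each $e_i$ with $i\in J$. Every forward path from the data to the readout contains all of $e_1,\dots,e_c$. For nonempty $J$, trace preservation therefore gives $\mathcal N_J(X)=\operatorname{Tr}(X)\sigma_J$ with a fixed state $\sigma_J$. On traceless inputs we obtain

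$$
\mathcal N=\sum_{J\subseteq[c]}(-1)^{|J|}\mathcal N_J.
$$

The right side is the network with $\Pi$ inserted on every wire of the cut, so its rank is at most $(N-1)^c$. Traceless inputs have codimension one, and hence $\operatorname{rank}\mathcal N\le(N-1)^c+1$. Theorem 1 gives equality. □

### B.2 Checkpoints

A *checkpoint* acts on a set of lines, called the *bus*, and on one *signal* line $z$. For each bus line $a$ in turn, take two new blank lines $u,v$ and place gates on

$$
(u,v),\qquad(a,u),\qquad(u,z).
$$

Discard $a$ and $u$, and let $v$ replace $a$ in the bus.

**Lemma 3 (Checkpoint).** *If the outgoing signal and bus wires are live, each old bus line is joined to its replacement by a path in $\Gamma$. These paths are edge-disjoint and avoid $z$. If instead $z$ is traced out after the checkpoint, then for all channels at its gates, the checkpoint discards its inputs and prepares a fixed state on the new bus.*

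*Proof.* The path follows $a$ to the gate $(a,u)$, follows $u$ backward to $(u,v)$, and leaves along $v$. If $z$ is traced out, trace preservation removes the gates $(u,z)$ and $(a,u)$ in reverse time order. Only the gates on the blank pairs remain. □

### B.3 Noiseless Qubit Gates

Identify a traceless qubit operator $x\cdot\sigma$ with $x\in\mathbb C^3$.

**Lemma 4 (Cross-product form).** *For a dense set of two-qubit unitaries $U$, there are invertible matrices $A,B,C$ such that, for all $x,y$,*

$$
\operatorname{Tr}_2\big[U(x\cdot\sigma\otimes y\cdot\sigma)U^\dagger\big]=A(Bx\times Cy)\cdot\sigma.
$$

*Proof.* Up to one-qubit unitaries and a phase, $U=\exp(\frac i2\sum_j\theta_j\sigma_j\otimes\sigma_j)$ (Kraus and Cirac, 2001). Write $c_j=\cos\theta_j$ and $s_j=\sin\theta_j$. Direct multiplication gives

$$
U^\dagger(\sigma_1\otimes I)U=c_2c_3\,\sigma_1\otimes I+s_2s_3\,I\otimes\sigma_1+c_2s_3\,\sigma_2\otimes\sigma_3-c_3s_2\,\sigma_3\otimes\sigma_2,
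$$

together with its cyclic permutations. Only the last two terms pair nontrivially with a product of traceless operators. The claim follows with $A=2I$, $B=\operatorname{diag}(c_j)$, and $C=\operatorname{diag}(s_j)$, provided no $\theta_j$ is a multiple of $\pi/2$. The one-qubit unitaries multiply these matrices by rotations. □

*Proof of Theorem 3.* Let $\Lambda$ have $k$ data lines, $k$ readout lines, and light-cone cut $k$. We construct a layout $\Lambda'$ whose data lines are a bus of $k$ lines and three lines $x_1,x_2,x_3$.

1. Pass the bus through three checkpoints with signals $x_1,x_2,x_3$.
2. Apply $\Lambda$ to the bus, and take its readout lines as the new bus.
3. Place gates on blank pairs $(y_1,r_1)$ and $(y_2,r_2)$. Pass the bus through two checkpoints with signals $y_1,y_2$.
4. Place gates on $(x_1,y_1)$, $(x_2,y_2)$, $(x_1,x_2)$, and $(x_3,x_1)$, discarding the second line after each gate.

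Read out the bus and $r_1,r_2,x_3$. All five signals are live, so Lemma 3 extends the $k$ paths of $\Lambda$ through the checkpoints. For $i=1,2$, another path follows $x_i$ to step 4, follows $y_i$ backward, and leaves along $r_i$. A last path follows $x_3$. There are $k+3$ data lines, so the light-cone cut is exactly $k+3$.

Fix unitary gates. Insert $\mathrm{id}=\Pi+\Delta$ on each of the five wires entering step 4, and expand into 32 terms.

In each of the 31 terms containing $\Delta$, some signal is traced out after its checkpoint. Lemma 3 then severs the bus at that checkpoint. Cutting each of the five signal lines immediately before and after its checkpoint now separates the data from the readout. Such a term has rank at most $4^{10}$.

The remaining term factors through $\mathcal N_\Lambda\otimes\mathcal F$. Here $\mathcal F$ is the tensor of step 4 on traceless inputs, viewed as a matrix with the inputs $x_1,x_2,x_3$ on one side and $y_1,y_2$ and the output on the other. The output is traceless, and we pair it with a vector $y_3$.

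Suppose first that Lemma 4 applies to all four gates. Using

$$
M(x\times y)=\det(M)\,(M^{-\top}x)\times(M^{-\top}y),
$$

we can move all intermediate matrices onto the six external vectors. After an invertible substitution in each of these vectors, $\mathcal F$ is proportional to

$$
\det(x_1\times y_1,\ x_2\times y_2,\ x_3\times y_3).
$$

This determinant vanishes when $x_1=x_2=x_3=x$, since all three columns then have zero dot product with $x$. The tensors $x^{\otimes3}$ span the ten-dimensional symmetric subspace, so $\operatorname{rank}\mathcal F\le27-10=17$. By continuity of minors, this bound holds for all unitaries.

We conclude that

$$
D_{\rm u}(\Lambda')\le17D_{\rm u}(\Lambda)+31\cdot4^{10}.
$$

Start with one data line that is read out directly, and iterate $L$ times. The result has $c=3L+1$ and

$$
D_{\rm u}\le17^L\left(4+\tfrac{31}{16}4^{10}\right)\le4^{11}\cdot17^L.
$$

The bound on $D_{\rm ch}$ follows from Theorem 1. □

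## C HARDNESS PROOFS

Dinur et al. (2005) prove the following. For every $k\ge3$ and $\eta>0$, it is NP-hard to distinguish $k$-uniform hypergraphs with a vertex cover of relative size at most $1/(k-1)+\eta$ from those in which every vertex cover has relative size at least $1-\eta$. As they note, duplicating vertices removes the weights in their construction. Thus, for every fixed $0<\delta<1/2$, it is NP-hard to distinguish $n$-vertex hypergraphs with minimum cover at most $\delta n$ from those with minimum cover at least $(1-\delta)n$.

Let $H$ be a hypergraph on $[n]$ with $m$ nonempty edges. The layout $\Lambda_H$ has $n$ *levels* of $n$ data lines each. Write $w_{j,i}$ for the line currently at position $i$ of level $j$. For $j=1,\dots,n-1$, and for each edge $e$ in turn, append the following block $B_{j,e}$.

1. Pass all lines of levels greater than $j$ through a checkpoint with a new blank signal $z$.
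2. For each $i\in e$, take a new blank line $z_i$ and place gates on $(z,z_i)$ and $(z_i,w_{j,i})$.
3. Discard $z$ and every $z_i$.

At the end, read out all $n^2$ current lines. The layout has polynomial size. Every signal is live, so Lemma 3 gives one path for each position $(j,i)$. There are $n^2$ data lines, and hence $c=n^2$.

**Lemma 5 (Vertex covers control the rank).** *Let $\tau$ be the minimum size of a vertex cover of $H$. Put $\mathcal Z=\sum_C(N-1)^{|C|}$, where $C$ ranges over all vertex covers. Then*

$$
N^{n(n-\tau)}\le D_{\rm u}(\Lambda_H)\le D_{\rm ch}(\Lambda_H)\le(1+mn)N^n\mathcal Z^n.
$$

*Proof.* For the lower bound, fix a cover $C$ of size $\tau$ and use the paths above. In block $B_{j,e}$, the flag of each collider passes along $u$ to $z$. The forks have blank inputs and are inactive. Keep the flag on $z$ until the first $i\in e\cap C$, and then pass it to $z_i$. This loads path $(j,i)$ and no other. At most $n\tau$ paths are loaded in total, so Lemma 2 gives the bound.

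For the upper bound, fix arbitrary channels and consider the adjoint $\mathcal N^*$. Choose a one-qudit operator basis containing $I$. Write a product basis element on the readout as $P_1\otimes\cdots\otimes P_n$, with one factor for each level. The *support* of $P_j$ is its set of non-identity positions. Exactly $\mathcal Z$ choices of $P_j$ have a support that covers $H$. The elements whose first $n-1$ supports all cover $H$ therefore number $\mathcal Z^{n-1}N^n$.

Assign every other element to a pair $(j,e)$. Here $j\le n-1$ is the first level whose support is not a cover, and $e$ is an edge missed by that support. Pull the element back through the blocks that follow $B_{j,e}$.

Blocks of later levels do not touch levels $1,\dots,j$. Blocks of level $j$ do not touch levels below $j$. They also preserve the identity factor on each $w_{j,i}$ with $i\in e$. Indeed, the only gate of such a block that can touch this line is $(z_i,w_{j,i})$, whose other output is discarded and whose adjoint is unital.

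Within $B_{j,e}$, the same argument removes every gate $(z_i,w_{j,i})$, and then every gate $(z,z_i)$. The signal $z$ is thus traced out after the checkpoint. By Lemma 3, the pulled-back operator is the identity on all levels greater than $j$. Immediately before $B_{j,e}$, it has the form

$$
P_1\otimes\cdots\otimes P_{j-1}\otimes O\otimes I
$$

for some operator $O$ on level $j$.

These operators span at most $\mathcal Z^{j-1}N^n$ dimensions, and pulling back through the earlier blocks cannot increase this number. Summing over the at most $mn$ pairs $(j,e)$ proves the bound. □

*Proof of Theorem 4.* Let $h$ be the binary entropy function. Choose $0<\delta<1/2$ so small that

$$
N^{1-\delta}\ge N-\varepsilon,\qquad(N-1)2^{h(\delta)}<N-1+\varepsilon.
$$

If $\tau\le\delta n$, Lemma 5 gives $D_{\rm u}\ge N^{(1-\delta)c}\ge(N-\varepsilon)^c$.

If $\tau\ge(1-\delta)n$, there are at most $2^{h(\delta)n}$ vertex covers, so $\mathcal Z\le((N-1)2^{h(\delta)})^n$. Since $m\le2^n$ and $c=n^2$,

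$$
D_{\rm ch}\le2^{O(n)}\big((N-1)2^{h(\delta)}\big)^{n^2}\le(N-1+\varepsilon)^c
$$

for all sufficiently large $n$. Smaller instances can be decided directly. The map $H\mapsto\Lambda_H$ is therefore the required reduction. □

*Proof of Corollary 2.* If $c=0$, then $D=1$. Otherwise Theorem 1 gives $D\le N^c=((N-1)^c)^{\alpha_d}\le D^{\alpha_d}$. For $\alpha<\alpha_d$, choose $0<\varepsilon<1/2$ with $(N-1+\varepsilon)^\alpha<N-\varepsilon$. Comparing the output of the algorithm with $(N-\varepsilon)^c$ then distinguishes the two cases of Theorem 4. □
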